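# Extraordinary eigenvalues and eigenvalue locations of Kac–Murdock–Szegő matrices for every complex parameter

Claude

*Autonomous unpublished manuscript*

*Abstract*

For real $\rho$, Fikioris located every eigenvalue of $K_n(\rho)=[\rho^{|j-k|}]_{j,k=1}^n$ and showed that at most two eigenvalues are extraordinary, meaning of modulus greater than $n$. We extend both results to all complex $\rho$, for every $n\ge2$. At most one extraordinary eigenvalue has a symmetric eigenvector and at most one has a skew-symmetric eigenvector. Each is present precisely when $\rho$ is exterior to a certain Jordan curve. This proves a conjecture of Fikioris and Mavrogordatos. We then confine each of the $n$ angles that parametrize the spectrum to a strip of width at most $3\pi/n$ that does not depend on $\rho$. Finally, for $5\le j\le n$, we show that the supremum over $\rho\in\mathbf C$ of the $j$th largest eigenvalue modulus equals $\sqrt{1+2\cot^2(j\pi/2n)}\,(1+O(1/j))$, uniformly in $n$.

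## 1. Introduction

Let $n\ge2$ and $\rho\in\mathbf C$. This paper concerns the eigenvalues of

$$K_n(\rho)=\left[\rho^{|j-k|}\right]_{j,k=1}^n. \tag{1.1}$$

For $0<\rho<1$, Kac, Murdock, and Szegő [1] expressed them through $n$ real angles $\mu_k$, each lying in a known interval. For $\rho>1$ some eigenvalues grow exponentially with $n$, a phenomenon studied for a wider class of Hermitian matrices by Trench [2].

Fikioris [3] showed that the parametrization by angles persists for complex $\rho$. He divided the eigenvalues into type 1 (skew-symmetric eigenvector) and type 2 (symmetric eigenvector). His central results, Theorems 6.5 and 6.6 and Corollary 6.9 of [3], require $\rho$ to be real. They place each $\mu_k$ in a prescribed interval, bound the eigenvalues, and count the *extraordinary* ones, that is, those with $|\lambda|>n$. With $\xi_n=(n+1)/(n-1)$, the count is zero for $|\rho|\le1$, one for $1<|\rho|\le\xi_n$, and two for $|\rho|>\xi_n$. The closing section of [3] asks for a counterpart in the complex case.

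That question was taken up by Fikioris and Mavrogordatos [4]. They parametrized the two *borderline curves*, which consist of the $\rho$ for which an eigenvalue of a given type has modulus $n$. They conjectured that these are Jordan curves [4, Conjecture 4.5], and showed that the conjecture would determine the number of extraordinary eigenvalues everywhere. Unconditionally, they found that number in two components of the complement of each curve, namely the unbounded one and the one containing the origin. The cusps of the curves were analyzed in [5]. Fikioris and Papapanos [6] studied the contour lines $|\lambda|=N$ for other $N$, and still list the Jordan property as a conjecture. We know of no later proof. For fixed parameters and large $n$, related non-Hermitian tridiagonal matrices are treated in [7].

Our purpose is to count, locate, and bound the eigenvalues for all complex $\rho$, without taking $n$ large. Section 2 recalls the parametrization. Section 3 develops two tools: a formula for the product of two eigenvalues of the same type, and the strict subadditivity of the function whose graph is the curve $|\sin n\mu|=n|\sin\mu|$, $\operatorname{Im}\mu\ge0$. Section 4 combines them to prove the conjecture (Theorem 4.1). It also shows that the self-intersections observed in [6] for $N<n$ occur throughout the range of $N$ considered there, for any type having at least two eigenvalues. Section 5 locates the angles (Theorem 5.1). Section 6 derives eigenvalue bounds that are independent of $\rho$ and asymptotically sharp as the index grows (Theorem 6.1).

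Eigenvalues and roots are counted with algebraic multiplicity. The matrix $K_n(\rho)$ leaves invariant the two spaces $\{\mathbf y:y_{n+1-j}=\varepsilon y_j\}$, $\varepsilon=\pm1$, whose dimensions are $m_+=\lceil n/2\rceil$ and $m_-=\lfloor n/2\rfloor$. The eigenvalues of the restrictions are said to be of *type* $\varepsilon$. Thus $\varepsilon=-1$ is type 1 of [3], and $\varepsilon=+1$ is type 2. We write $T_k$ and $U_k$ for the Chebyshev polynomials, and put

$$D(\mu)=U_{n-1}(\cos\mu)=\frac{\sin n\mu}{\sin\mu},\qquad \beta_k=\frac{k\pi}{n},\qquad \gamma_k=\frac{(k+1)\pi}{n+1}. \tag{1.2}$$

## 2. Formulas for the eigenvalues

The right-hand side of

$$r_\varepsilon(t)=\frac{1+\varepsilon z^{n+1}}{z+\varepsilon z^n},\qquad t=\frac{z+z^{-1}}2, \tag{2.1}$$

is unchanged by $z\mapsto1/z$, so it defines a real rational function of $t$. With $z=e^{i\mu}$,

$$r_+(\cos\mu)=\frac{\cos\frac{(n+1)\mu}2}{\cos\frac{(n-1)\mu}2},\qquad r_-(\cos\mu)=\frac{\sin\frac{(n+1)\mu}2}{\sin\frac{(n-1)\mu}2}. \tag{2.2}$$

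The numerator and denominator in (2.1) can vanish together only at $z=\pm1$, and the quotient is finite and nonzero at those two points. Hence the zeros of $r_\varepsilon$ are the points $\cos\gamma_k$ with $0\le k\le n-1$ and $(-1)^k=\varepsilon$. They are simple, so $r_\varepsilon$ has degree $m_\varepsilon$. The poles are also simple. One is at infinity. The others lie in $(-1,1)$ and satisfy $z^{n-1}=-\varepsilon$, so that $|U_{n-1}(t)|=1$ there.

We call the $m_\varepsilon$ solutions of $r_\varepsilon(t)=\rho$ the *roots of type* $\varepsilon$. They are finite and depend continuously on $\rho\in\mathbf C$. The following lemma restates material from [3] and [4] in the form we need.

**Lemma 2.1** Let $\rho\in\mathbf C$.

(i) The eigenvalues of type $\varepsilon$ are the numbers $\lambda=\varepsilon U_{n-1}(t)$, where $t$ runs over the roots of type $\varepsilon$. They satisfy

$$\lambda\,(1-2\rho t+\rho^2)=1-\rho^2. \tag{2.3}$$

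(ii) A multiple root gives $\lambda=-n$.

(iii) If $\operatorname{Im}\rho<0$, then every root has $\operatorname{Im}t<0$.

*Proof:* (i) Let $\rho\notin\{\pm1,\pm\xi_n\}$, and let $t\ne\pm1$ be a root of type $\varepsilon$. Theorem 4.1 of [3] states that $\varepsilon U_{n-1}(t)$ satisfies (2.3) and is an eigenvalue, with a symmetric eigenvector if $\varepsilon=1$ and a skew-symmetric one if $\varepsilon=-1$. For all but finitely many $\rho$, the roots are distinct and differ from $\pm1$, and (2.3) shows that they give $m_\varepsilon$ distinct eigenvalues. This proves (i) for such $\rho$. The remaining values follow by continuity.

(ii) Differentiating (2.2) gives, as in [4, (4.18)],

$$\left[1+\varepsilon T_{n-1}(t)\right]r_\varepsilon'(t)=n+\varepsilon U_{n-1}(t).$$

(iii) By [3, (2.1)], $(1-\rho^2)K_n(\rho)^{-1}=(1+\rho^2)I-\rho A$. Here $A$ has ones on the two diagonals adjacent to the main one, $A_{11}=A_{nn}=\rho$, and zeros elsewhere. By (2.3), $2t$ is an eigenvalue of $A$. For a unit eigenvector $\mathbf y$ we get $2\operatorname{Im}t=(|y_1|^2+|y_n|^2)\operatorname{Im}\rho\le0$. Finally, $t$ is not real because $r_\varepsilon(t)$ is not. □

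## 3. Pairs of eigenvalues; a subadditive level curve

Two eigenvalues of the same type obey a relation in which $\rho$ does not appear.

**Lemma 3.1** Let $\cos\mu$ and $\cos\mu'$ be distinct roots of the same type for the same $\rho$, with eigenvalues $\lambda$ and $\lambda'$. Put $\theta=(\mu-\mu')/2$ and $\varphi=(\mu+\mu')/2$. Then $\sin\theta\sin\varphi\ne0$ and

$$\lambda\lambda'=D(\theta)^2=D(\varphi)^2. \tag{3.1}$$

*Proof:* The first assertion follows from $\cos\mu-\cos\mu'=-2\sin\theta\sin\varphi$. Let $\tau$ denote the cosine if $\varepsilon=1$ and the sine if $\varepsilon=-1$. Eliminating $\rho$ by means of (2.2), and converting products to sums, gives

$$0=\tau\!\left(\tfrac{n+1}2\mu\right)\tau\!\left(\tfrac{n-1}2\mu'\right)-\tau\!\left(\tfrac{n+1}2\mu'\right)\tau\!\left(\tfrac{n-1}2\mu\right)=-\sin n\theta\sin\varphi-\varepsilon\sin n\varphi\sin\theta .$$

Therefore $D(\theta)=-\varepsilon D(\varphi)$. It follows that

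$$\sin n\mu\sin n\mu'=\sin^2n\varphi-\sin^2n\theta=D(\theta)^2(\sin^2\varphi-\sin^2\theta)=D(\theta)^2\sin\mu\sin\mu'.$$

This is (3.1) when $\sin\mu\sin\mu'\neq0$, and in particular whenever $\rho$ is not real. Real $\rho$ follows by continuity of the roots. □

Next we describe the set $|D(\mu)|=n$, following [4, Theorem 4.1]. Let

$$F(v)=\sinh^2nv-n^2\sinh^2v,\qquad G(u)=n^2\sin^2u-\sin^2nu .$$

For real $u$ we have $G(u)\ge0$, with equality only on $\pi\mathbf Z$. Also,

$$F(v)=\sum_{k\ge2}\frac{(n^{2k}-n^2)(2v)^{2k}}{2\,(2k)!} \tag{3.2}$$

is an increasing homeomorphism of $[0,\infty)$. Thus $h=F^{-1}\circ G$ is continuous, even, $\pi$-periodic, and zero exactly on $\pi\mathbf Z$. For $\mu=u+iv$ we have $|\sin n\mu|^2-n^2|\sin\mu|^2=F(v)-G(u)$. Since also $|D|=n$ on $\pi\mathbf Z$,

$$|D(u+iv)|=n\iff v=h(u)\qquad(u\in\mathbf R,\ v\ge0). \tag{3.3}$$

The additional fact we need is the following.

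**Lemma 3.2** If $a,b\in\mathbf R\setminus\pi\mathbf Z$, then $h(a+b)<h(a)+h(b)$.

*Proof:* We first show that $G(u)/u^4$ is nonincreasing on $(0,\pi/2]$. Direct calculation gives

$$4G(u)-uG'(u)=n^2u^2\left[Q(u)-Q(nu)\right],\qquad Q(x)=\frac{4\sin^2x}{x^2}-\frac{\sin2x}{x}. \tag{3.4}$$

Moreover, $x^3Q'(x)=w(2x)$, where

$$w(y)=\tfrac52y\sin y-4(1-\cos y)-\tfrac12y^2\cos y .$$

We have $w(0)=w'(0)=0$ and $w''(y)=\tfrac12y\,(y\cos y-\sin y)$. The function $y\cos y-\sin y$ is negative on $(0,\pi]$, where it decreases from $0$. It is negative on $[\pi,4]$ as well, because $\cos y<-1/2$ there. Hence $Q$ decreases on $(0,2]$. For $x\ge2$,

$$Q(x)\le\frac4{x^2}+\frac1x\le\frac32<\frac{16}{\pi^2}=Q(\pi/2).$$

Consequently $Q(nu)\le Q(u)$ for $0<u\le\pi/2$, and (3.4) gives the claimed monotonicity.

Define $g(x)=G(\min\{x,\pi/2\})^{1/4}$ for $x\ge0$. Since $g(x)/x$ is nonincreasing, $g$ is subadditive. Since $G'(u)=n(n\sin2u-\sin2nu)\ge0$ on $[0,\pi/2]$, $g$ is nondecreasing. As $G(u)^{1/4}=g(\operatorname{dist}(u,\pi\mathbf Z))$, the function $G^{1/4}$ is subadditive on $\mathbf R$.

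Now let $f=F^{1/4}$. By (3.2), $f(v)/v$ is strictly increasing, so $f(v)+f(v')<f(v+v')$ for $v,v'>0$. Because $f\circ h=G^{1/4}$ and $h(a),h(b)>0$,

$$f(h(a+b))\le f(h(a))+f(h(b))<f(h(a)+h(b)).$$

The lemma follows since $f$ is increasing. □

## 4. Borderline curves; number of extraordinary eigenvalues

By Lemma 2.1, the borderline curve of type $\varepsilon$ is

$$B_\varepsilon=r_\varepsilon(\Gamma),\qquad \Gamma=\{t:|U_{n-1}(t)|=n\}=\{\cos(u+ih(u)):-\pi<u\le\pi\}. \tag{4.1}$$

Two numbers have the same cosine only if they agree up to sign modulo $2\pi$, and $h>0$ off $\pi\mathbf Z$. The parametrization in (4.1) is therefore one-to-one, and $\Gamma$ is a Jordan curve. No pole of $r_\varepsilon$ lies on $\Gamma$.

**Theorem 4.1** Let $n\ge2$ and $\varepsilon=\pm1$. Then $r_\varepsilon$ is one-to-one on $\Gamma$, so that $B_\varepsilon$ is a Jordan curve. Furthermore:

(i) If $\rho$ is interior to $B_\varepsilon$, all eigenvalues of type $\varepsilon$ satisfy $|\lambda|<n$. If $\rho\in B_\varepsilon$, they satisfy $|\lambda|\le n$.

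(ii) If $\rho$ is exterior to $B_\varepsilon$, exactly one eigenvalue of type $\varepsilon$ satisfies $|\lambda|>n$, and the others satisfy $|\lambda|<n$.

(iii) For every $\rho\in\mathbf C$, $K_n(\rho)$ has at most two extraordinary eigenvalues. It has none if $|\rho|\le1$, and exactly two if

$$|\rho|\ge R_n=\frac n{n-1}\,(2n)^{1/(n-1)}. \tag{4.2}$$

The first assertion is Conjecture 4.5 of [4]. The passage from it to (i) and (ii) is Conditional Proposition 6.1 of [4], whose short argument we include.

*Proof:* Suppose that distinct points $\cos\mu$ and $\cos\mu'$ of $\Gamma$ have the same image $\rho$. After changing signs and order, we may assume $\operatorname{Im}\mu\ge\operatorname{Im}\mu'\ge0$. The numbers $\theta$ and $\varphi$ of Lemma 3.1 then have nonnegative imaginary parts. Since $|\lambda|=|\lambda'|=n$, (3.1) gives $|D(\theta)|=|D(\varphi)|=n$. By (3.3), the three points $\theta$, $\varphi$, and $\mu=\theta+\varphi$ all lie on the graph of $h$. Hence

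$$h(\operatorname{Re}\theta+\operatorname{Re}\varphi)=h(\operatorname{Re}\theta)+h(\operatorname{Re}\varphi).$$

By Lemma 3.2, one of $\theta,\varphi$ has real part in $\pi\mathbf Z$. Its imaginary part is then zero, because $h$ vanishes on $\pi\mathbf Z$. This contradicts $\sin\theta\sin\varphi\ne0$. Thus $r_\varepsilon$ is one-to-one on $\Gamma$.

By continuity, the number of extraordinary eigenvalues of type $\varepsilon$ is constant on each of the two components of $\mathbf C\setminus B_\varepsilon$. As $\rho\to\infty$, one root tends to infinity, and the others tend to the finite poles, where $|U_{n-1}|=1$. The number is therefore $1$ in the exterior. At $\rho=0$ all eigenvalues equal $1$, so the origin is interior and the number there is $0$. Having an extraordinary eigenvalue of type $\varepsilon$ is an open condition on $\rho$, and $B_\varepsilon$ is the boundary of its interior. So the number is $0$ on $B_\varepsilon$ too. This proves (i), (ii), and the first assertion of (iii).

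If $|\rho|\le1$, the absolute row sums of $K_n(\rho)$ are at most $n$, so no eigenvalue is extraordinary.

Finally, assume (4.2), and put $a=1/\rho$ and $s=(2n)^{-1/(n-1)}$. Then $|a|\le s(1-1/n)=s-2s^n$. On $|z|=s$ we have $|z-a|\ge2s^n>|z^n(1-az)|$. By Rouché's theorem, $z-a+\varepsilon z^n(1-az)$ has a zero with $0<|z|<s$. By (2.1), this zero gives a root of type $\varepsilon$, whose eigenvalue satisfies

$$|\lambda|=\frac{|1-z^{2n}|}{|z|^{n-1}|1-z^2|}>\frac{2n(1-s^{2n})}{1+s^2}\ge n .$$

The last inequality is equivalent to $s^{-2}\ge1+1/(2n^2)$, which follows from $s^{-2}\ge1+2\ln(2n)/(n-1)$. The argument applies to both signs $\varepsilon$. □

**Remark 4.2** Along odd $n$, the radius $R_n$ is optimal up to a factor $1+o(1/n)$. Take $z=ix$, with $\varepsilon$ chosen so that $\varepsilon z^n=-ix^n$, and with $x\in(0,1)$ chosen so that $1+x^{2n}=nx^{n-1}(1+x^2)$. Then (2.1) gives a point of $B_\varepsilon$ of modulus $(1+x^{n+1})/(x-x^n)$. The equation for $x$ implies $1/(2n)\le x^{n-1}\le1/n$, hence $x\to1$, and hence $2nx^{n-1}\to1$. The modulus is therefore $R_n(1+o(1/n))$.

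Ref. [3] follows the eigenvalues as continuous functions of real $\rho$. In the complex plane there are branch points, but Theorem 4.1 shows that one cut suffices for each type.

**Corollary 4.3** In the interior of $B_\varepsilon$, and likewise in its exterior, the eigenvalues of type $\varepsilon$ are given by $m_\varepsilon$ single-valued holomorphic functions of $\rho$.

*Proof:* By Lemma 2.1(ii) and the simplicity of the poles, all critical values of $r_\varepsilon$ lie on $B_\varepsilon$. On the Riemann sphere, both components of the complement of a Jordan curve are simply connected. Hence $r_\varepsilon$ has $m_\varepsilon$ single-valued inverse branches on each. Apply Lemma 2.1(i). □

For $n\ge3$, let $N_{\min}$ be the largest modulus of a critical value of $U_{n-1}$. It satisfies $1\le N_{\min}<n$ [6, Lemmas 2.3 and 3.7]. For $N>N_{\min}$, the lemniscate $\Gamma_N=\{|U_{n-1}|=N\}$ is a Jordan curve, and $r_\varepsilon(\Gamma_N)$ is the contour line studied in [6]. Self-intersections for $N<n$ were observed there numerically. They were established for odd $n$ and one of the two types [6, Theorem 5.4].

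**Corollary 4.4** Let $m_\varepsilon\ge2$ and $N>N_{\min}$. Then $r_\varepsilon$ is one-to-one on $\Gamma_N$ if and only if $N\ge n$.

*Proof:* For $N\ge n$, injectivity follows from Theorem 4.1. Let $N<n$, and suppose that $r_\varepsilon$ is one-to-one on $\Gamma_N$. As in the proof of Theorem 4.1, the number of type-$\varepsilon$ eigenvalues with $|\lambda|>N$ is then $0$ or $1$ at every point off the Jordan curve $r_\varepsilon(\Gamma_N)$.

On the other hand, $r_\varepsilon$ has degree at least $2$ and simple poles, so it has a finite critical value $\rho_c$. By Lemma 2.1, $-n$ is a multiple type-$\varepsilon$ eigenvalue of $K_n(\rho_c)$. The number in question is thus at least $2$ throughout a neighborhood of $\rho_c$, a contradiction. □

## 5. Locations of all eigenvalues

Write each root as $t=\cos\mu$ with $0\le\operatorname{Re}\mu\le\pi$. The number $\operatorname{Re}\mu$ is a continuous function of $t$, since $2\cos(\operatorname{Re}\mu)=|t+1|-|t-1|$. Label the angles of type $+1$ as $\mu_0,\mu_2,\dots$ and those of type $-1$ as $\mu_1,\mu_3,\dots$, each list in order of nondecreasing real part. The eigenvalues are then

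$$\lambda_k=(-1)^kD(\mu_k),\qquad k=0,1,\dots,n-1, \tag{5.1}$$

as in [3, (6.15)].

**Theorem 5.1** For all $n\ge2$, $\rho\in\mathbf C$, and $k=0,\dots,n-1$,

$$\beta_{k-1}\le\operatorname{Re}\mu_k\le\beta_{k+2}. \tag{5.2}$$

If $|\rho|\le1$, then $\beta_k\le\operatorname{Re}\mu_k\le\beta_{k+1}$.

**Remarks 5.2**

(i) Neither shift in (5.2) can be reduced for all $k$. For large positive $\rho$, each type has a root $t>1$, so $\operatorname{Re}\mu_1=\beta_0$. Similarly, $\operatorname{Re}\mu_{n-2}=\beta_n$ for large negative $\rho$.

(ii) The numbers $e^{i\mu_k}$ are zeros of polynomials with four terms. It is classical that the arguments of such zeros are equidistributed with bounded discrepancy; see [8], [9]. The contribution of Theorem 5.1 is the precise strips, which we obtain by a direct argument.

*Proof of Theorem 5.1:* By conjugation and continuity, we may assume $\operatorname{Im}\rho<0$. By Lemma 2.1(iii), the angles lie in $\Sigma=\{u+iv:0<u<\pi,\ v>0\}$. Fix $\varepsilon$. Using principal logarithms, put

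$$\zeta=\log\frac{\rho+1}{\rho-1},\qquad L(z)=\log\frac{1+z}{1-z},\qquad \Phi(\mu)=L(e^{i\mu})+L(\varepsilon e^{in\mu}).$$

The variable $\zeta$ ranges over the strip $0<\operatorname{Im}\zeta<\pi$, and $|\rho|\le1$ corresponds to $\operatorname{Im}\zeta\ge\pi/2$. By (2.1),

$$\frac{r_\varepsilon+1}{r_\varepsilon-1}=\frac{1+z}{1-z}\cdot\frac{1+\varepsilon z^n}{1-\varepsilon z^n}.$$

So $r_\varepsilon(\cos\mu)=\rho$ means $e^{\Phi(\mu)}=e^\zeta$. Since $-\pi/2<\operatorname{Im}\Phi<\pi$ on $\Sigma$, the angles of type $\varepsilon$ are exactly the solutions in $\Sigma$ of

$$\Phi(\mu)=\zeta. \tag{5.3}$$

For $1\le l\le n-1$, let $H_l=\{\beta_l+iv:v>0\}$ and $\sigma=\varepsilon(-1)^l$. On $H_l$,

$$\Phi=L(e^{i\beta_l-v})+\sigma L(e^{-nv}),\qquad \operatorname{Im}\Phi=\arctan\frac{\sin\beta_l}{\sinh v}. \tag{5.4}$$

This has three consequences on $H_l$:

(a) $\operatorname{Im}\Phi<\pi/2$.

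(b) $\operatorname{Re}\Phi'=\partial_v\operatorname{Im}\Phi<0$.

(c) $\sigma\operatorname{Re}\Phi$ is bounded below, because $L(e^{i\beta_l-v})$ is bounded and $L(e^{-nv})>0$.

Let $N_l(\zeta)$ be the number of solutions of (5.3) with $\operatorname{Re}\mu<\beta_l$. It is locally constant off $\Phi(H_l)$, so by (a) it is constant for $\operatorname{Im}\zeta\ge\pi/2$. As $\rho\to0$, the angles tend to the numbers $\gamma_k\in(\beta_k,\beta_{k+1})$ with $(-1)^k=\varepsilon$. The constant is therefore

$$\nu_l=\#\{k:0\le k<l,\ (-1)^k=\varepsilon\}.$$

This proves the assertion for $|\rho|\le1$.

Now fix $y\in(0,\pi)$ and let $\zeta=x+iy$. By (b), a solution lying on $H_l$ is simple, and it moves with $x$ according to $d\operatorname{Re}\mu/dx=\operatorname{Re}(1/\Phi')<0$. Hence $N_l(x+iy)$ is a nondecreasing function of $x$. By (c), the vertical line $\operatorname{Re}\zeta=x$ misses $\Phi(H_l)$ when $\sigma x$ is sufficiently negative, and then $N_l(x+iy)=\nu_l$. It follows that, for all $\zeta$ in the strip,

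$$N_l(\zeta)\ge\nu_l\quad\text{if }\sigma=1,\qquad N_l(\zeta)\le\nu_l\quad\text{if }\sigma=-1. \tag{5.5}$$

Let $\mu_k$ be the $p$th angle of type $\varepsilon=(-1)^k$. If $l=k+2\le n-1$, then $\sigma=1$ and $\nu_l=p$, so (5.5) gives $\operatorname{Re}\mu_k<\beta_{k+2}$. If $l=k-1\ge1$, then $\sigma=-1$ and $\nu_l=p-1$, so (5.5) gives $\operatorname{Re}\mu_k\ge\beta_{k-1}$. In the remaining cases the inequality follows from $0\le\operatorname{Re}\mu_k\le\pi$. □

## 6. Eigenvalue bounds independent of $\rho$

Let $\Lambda_1(\rho)\ge\dots\ge\Lambda_n(\rho)$ be the moduli of the eigenvalues of $K_n(\rho)$. The first two are unbounded in $\rho$, while Theorem 4.1 gives $\Lambda_4\le\Lambda_3\le n$. The others are governed by the decreasing function

$$\Psi(x)=\sqrt{1+2\cot^2x},\qquad 0<x\le\pi/2. \tag{6.1}$$

**Theorem 6.1** Let $5\le j\le n$.

(i) For every $\rho\in\mathbf C$, we have $\Lambda_j(\rho)\le\Psi\!\left(\frac{(j-4)\pi}{2n}\right)$.

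(ii) Define $\alpha\in(0,\pi/2]$ by $\cos\alpha=\cos^2\frac{j\pi}{2n}$. Then $\Lambda_j(e^{-i\alpha})\ge\left(1+12/j^2\right)^{-1}\Psi\!\left(\frac{j\pi}{2n}\right)$.

Consequently,

$$\left(1+\frac{12}{j^2}\right)^{-1}\le\frac{\sup_{\rho\in\mathbf C}\Lambda_j(\rho)}{\Psi\!\left(\frac{j\pi}{2n}\right)}\le\left(1-\frac4j\right)^{-2}. \tag{6.2}$$

**Remark 6.2** If $j\to\infty$ and $j/n\to0$, the supremum in (6.2) is asymptotic to $2\sqrt2\,n/(\pi j)$. For $\rho\ge0$, Theorems 6.5 and 6.6 of [3] give $\Lambda_j=|\lambda_{j-1}|\le1/\sin\mu_{j-1}\sim n/(\pi j)$, and $K_n(-\rho)$ has the same spectrum. Thus complex parameters produce larger eigenvalues than real ones do, by an asymptotic factor of at least $2\sqrt2$.

The proof of (i) rests on the fact that two eigenvalues with distant angles cannot both be large.

**Lemma 6.3** Let $\rho\notin\{0,\pm1\}$. Let $\lambda,\lambda'$ be eigenvalues of any types, with angles $\mu,\mu'$, and suppose that $x=\frac12\operatorname{Re}(\mu-\mu')>0$. Then $\min\{|\lambda|,|\lambda'|\}\le\Psi(x)$.

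*Proof:* Put $t=\cos\mu$, $t'=\cos\mu'$, $c=(\rho+\rho^{-1})/2$, and $s=(\rho-\rho^{-1})/2$. By (2.3), $1/\lambda=(t-c)/s$ and $1/\lambda'=(t'-c)/s$. Since $c^2-1=s^2$,

$$\left(\frac{t'}\lambda-\frac t{\lambda'}\right)^2-\left(\frac1\lambda-\frac1{\lambda'}\right)^2=(t-t')^2 .$$

Let $\theta=(\mu-\mu')/2$ and $\varphi=(\mu+\mu')/2$, so that $1-tt'=\sin^2\theta+\sin^2\varphi$. The identity becomes

$$4\sin^2\theta\sin^2\varphi=\frac{2(\sin^2\theta+\sin^2\varphi)}{\lambda\lambda'}-\frac{\sin^2\mu'}{\lambda^2}-\frac{\sin^2\mu}{\lambda'^2}. \tag{6.3}$$

The real parts of $\theta$ and $\varphi$ both lie in $[x,\pi-x]$, so the left-hand side is nonzero. By the parallelogram law,

$$|\sin\mu|^2+|\sin\mu'|^2=2|\sin\varphi\cos\theta|^2+2|\cos\varphi\sin\theta|^2 .$$

Taking moduli in (6.3) therefore yields

$$\min\{|\lambda|,|\lambda'|\}^2\le\frac12\left(\frac{1+|\cos\theta|^2}{|\sin\theta|^2}+\frac{1+|\cos\varphi|^2}{|\sin\varphi|^2}\right).$$

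It remains to note that, for $x\le p\le\pi-x$ and real $q$,

$$\frac{1+|\cos(p+iq)|^2}{|\sin(p+iq)|^2}=\frac{1+\cos^2p+\sinh^2q}{\sin^2p+\sinh^2q}\le\frac{1+\cos^2p}{\sin^2p}\le\Psi(x)^2 .\qquad\square$$

*Proof of Theorem 6.1:* (i) By continuity, assume $\rho\notin\{0,\pm1\}$. Among $j$ eigenvalues of largest modulus there are two, $\lambda_k$ and $\lambda_{k'}$, with $k-k'\ge j-1$. By Theorem 5.1,

$$\operatorname{Re}(\mu_k-\mu_{k'})\ge\beta_{k-1}-\beta_{k'+2}\ge(j-4)\pi/n .$$

Now apply Lemma 6.3.

(ii) Let $\rho=e^{-i\alpha}$, $y=1-\cos\alpha=\sin^2\frac{j\pi}{2n}$, and $M=\Psi\!\left(\frac{j\pi}{2n}\right)$. Then

$$M^2=\frac{2-y}y,\qquad \sin\alpha=My,\qquad y\ge\frac{j^2}{n^2}. \tag{6.4}$$

Let $\mu=u+iv\in\Sigma$ be any of $\mu_0,\dots,\mu_{j-1}$, with eigenvalue $\lambda$. It suffices to prove $|\lambda|\ge M/(1+12/j^2)$, and in doing so we may assume $|\lambda|\le M$. By Theorem 5.1, $u\le\beta_j$. Hence $x=1-\cos u$ lies in $[0,2y]$.

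Put $z=e^{i\mu}$, $a=e^{i\alpha}$, and $P_\pm=\cosh v-\cos(u\pm\alpha)>0$. Then $|z-a|^2=2e^{-v}P_-$ and $|1-az|^2=2e^{-v}P_+$. Equation (2.1) reads $a-z=\varepsilon z^n(1-az)$, so $P_-/P_+=e^{-2nv}$. Also, $P_+-P_-=2\sin u\sin\alpha$ and $|\cos\mu-\cos\alpha|^2=P_+P_-$. Thus (2.3) gives

$$|\lambda|=\frac{\sin\alpha}{\sqrt{P_+P_-}}=\frac{\sinh nv}{\sin u}. \tag{6.5}$$

It follows that $n^2\sinh^2v\le\sinh^2nv\le M^2\sin^2u\le(2/y)(2x)\le8$. Therefore $\delta=\cosh v-1\le\frac12\sinh^2v\le4/n^2$. Expanding the product,

$$P_+P_-=(x-y)^2+2\delta(x+y-xy)+\delta^2\le(y+3\delta)^2 .$$

By (6.4) and (6.5), $|\lambda|\ge M/(1+3\delta/y)\ge M/(1+12/j^2)$, as required.

Finally, $-x\Psi'(x)/\Psi(x)=2x\cot x/(1+\cos^2x)\le2$ on $(0,\pi/2]$, so $x^2\Psi(x)$ is nondecreasing. Together with (i) and (ii), this gives (6.2). □

## 7. Discussion

For real $\rho$, the count of extraordinary eigenvalues in [3] changes at the four points $\pm1$ and $\pm\xi_n$. These are the points where $B_+$ and $B_-$ meet the real axis [4, Proposition 4.4], and Theorem 4.1 shows that the two curves play the same role in the whole plane.

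The threshold $n$ is exact in the following sense. When $m_\varepsilon\ge2$, the maximum over $\rho\in\mathbf C$ of the second largest modulus of a type-$\varepsilon$ eigenvalue equals $n$. The upper bound is Theorem 4.1, and it is attained at the double eigenvalues $-n$ found in [3, Theorem 4.5].

For the smaller eigenvalues, Theorem 6.1 determines $\sup_\rho\Lambda_j(\rho)$ only up to a factor $1+O(1/j)$. We have not found its exact value for fixed $j\ge5$.
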